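\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\gauss}{\mathfrak{n}}

\title[Homophily at bounded degree]{Identification and optimal estimation of homophily in networks of bounded average degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Similar people may be linked because of an observed trait, or because of unobserved traits that are correlated with it. We show that the two explanations can be separated when the average degree stays bounded, so that the unobserved traits cannot be consistently recovered. We study the sparse logit model with discrete or continuous nodal covariates. The unobserved heterogeneity is any graphon with a finite fourth moment, and its dependence on the covariates is restricted only by an overlap condition. The covariate effect is nonparametrically identified, up to sociability effects. For a parametric effect that satisfies a rank condition, an estimator built from path counts converges uniformly at rate $(\log\log n/\log n)^{3/2}$, and the distribution of $r$-wave snowball samples determines the coefficient to within order $r^{-3/2}$. Both orders are optimal for discrete covariates, and more generally for regressors of finite rank.
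\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Suppose that two students of the same gender are more likely to be friends. Gender may matter for friendship, or students may befriend those who share their interests, with interests correlated with gender. The researcher sees gender and does not see interests. Telling these explanations apart is a basic task in the empirical study of networks.

\citet{MHCP} approach it with a stochastic blockmodel (SBM). Each node has one of $K$ unobserved types and a discrete covariate that may depend on the type. They observe that the covariate splits each block into sub-blocks, so that the homophily coefficient $\beta$ is a contrast between sub-blocks of the same type. They recover the sub-blocks by spectral embedding, and prove a central limit theorem when $K$ is fixed and the average degree grows faster than $\sqrt n$. Sparser networks and continuous covariates are left open.

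Other methods for rich heterogeneity also begin by learning about the type of each node. Some fit latent positions or blocks \citep{MaMaYuan,MaSuZhang,HuangSunFeng}. \citet{Zeleneev} leaves the heterogeneity nonparametric and matches nodes with similar link profiles. Such steps need the number of links per node to diverge. In many social networks, however, people keep a handful of ties however large the population is. Types then cannot be estimated consistently, and may be entirely undetectable \citep{MNS}. The conditional logit estimators of \citet{Graham} and \citet{Jochmans} do apply to sparse networks, but they allow heterogeneity in degrees only, which excludes homophily on unobservables.

This paper asks whether observed homophily can be separated from general unobserved heterogeneity at bounded degree, and how accurately.

\subsection{Overview of the contributions}
We replace the $K$ blocks by an arbitrary graphon with a finite fourth moment. There is no restriction on its rank, smoothness or signal strength. The one feature that we keep from \citet{MHCP} is that each type occurs with each value of the covariate, which we state as an overlap condition. The covariates enter through a logit, or any link that is multiplicative for small probabilities. There are three main results.

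First, the covariate effect is nonparametrically identified from the neighborhood of a typical node, up to factors that act on the two nodes separately (Theorem~\ref{thm:ident}). This holds at every positive average degree, even when the network has no giant component, and the covariates may be continuous.

Second, for a parametric effect that satisfies a rank condition, we give an estimator whose error is uniformly of order
\[
\varepsilon_n=\Big(\frac{\log\log n}{\log n}\Big)^{3/2}.
\]
If the covariates are discrete, or a regressor has finite rank, no estimator has a better uniform rate (Theorem~\ref{thm:rate}). In that case a polynomial rate is impossible even for SBMs with bounded entries and strict overlap, once the number of blocks is unrestricted.

Third, under the same conditions, we find how far a survey must follow the links. Unlimited snowball samples with $r$ waves determine $\beta$ up to an error whose worst case has exact order $r^{-3/2}$ (Theorem~\ref{thm:waves}). So the whole neighborhood identifies $\beta$, although no fixed number of waves does. With $K$ blocks and a binary covariate, $8K+4$ waves suffice (Theorem~\ref{thm:finite}).

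The upper bounds rest on a pair of linear equations for weights that balance the unobserved types across values of the covariate. The equations are solvable only at the true $\beta$. We never estimate the weights, because counts of paths already reveal how large a solution would have to be. The lower bounds use Gaussian types. They require a comparison of two sparse random graphs that both carry detectable latent structure, which we obtain by integrating by parts along non-backtracking walks.

The closest earlier work is that of \citet{Zeleneev}, for the generality of the heterogeneity, and \citet{Graham}, for the sparsity. Graham's model needs no overlap condition, so it is not nested in ours. \citet{HHL} characterize the graphons that generate the same branching process; the graphon itself is not identified from it. \citet{Zhu} studies the limits of inference in factor models without strong factors.

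Several of our tools are borrowed. Subgraph counts as estimators of graphon moments are due to \citet{BCL}. The balancing weights are the stabilized weights of \citet{RHB}. \citet{KV} combine unbiased moment estimates with a polynomial approximation of $1/x$ in linear regression. Placing roots of a polynomial at outlying eigenvalues is standard in the analysis of conjugate gradients \citep{vdS}. Lower bounds by moment matching are developed in \citet{LNS} and \citet{CaiLow}. Our expansion in non-backtracking walks is a truncated form of an identity related to the Ihara--Bass formula \citep{Bass,WF}.

\section{Background and methodology}

\subsection{Sparse blockmodels and graphons with covariates}
Node $i$ has an \emph{unobserved} type $U_i$ in a standard Borel space and an \emph{observed} covariate $Z_i$ in a compact metric space $\cZ$. The pairs $(U_i,Z_i)$ are i.i.d.\ with law $F$ and marginals $F_U$ and $F_Z$. Given these pairs, the links $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with probabilities
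\begin{equation}\label{eq:model}
P_{ij}=h\Big(\frac{W(U_i,U_j)\,G(Z_i,Z_j)}{n}\Big).
\end{equation}
The graphon $W\ge0$ and the covariate effect $G$ are symmetric and measurable, and $G$ lies between two positive constants. The link $h:[0,\infty)\to[0,1]$ is a fixed measurable function with
\begin{equation}\label{eq:link}
x-x^2\le h(x)\le x .
\end{equation}
The data are the adjacency matrix $A$ and the covariates $Z=(Z_1,\dots,Z_n)$. We call the model an SBM when $U_i$ takes finitely many values.

Condition \eqref{eq:link} covers $\min(x,1)$, $1-e^{-x}$ and $x/(1+x)$. With the last choice and $G(z,z')=\exp(\beta\mathbf 1_{\{z=z'\}})$, an SBM reads
\[
\log\frac{P_{ij}}{1-P_{ij}}=B_{U_iU_j}+\beta\mathbf 1_{\{Z_i=Z_j\}},\qquad B=\log W-\log n .
\]
This is the logit specification of \citet{MHCP}, with an intercept that keeps the average degree bounded.

Fix $M>1$. We use the following assumptions.
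\begin{itemize}
\item[(A1)] \emph{Bounded degree.} $\E W(U_1,U_2)\ge 1/M$ and $\E W(U_1,U_2)^4\le M^4$.
\item[(A2)] \emph{Overlap.} The product $F_U\otimes F_Z$ has a density $\omega$ with respect to $F$, and $\E\,\omega(U_1,Z_1)^2\le M^2$.
\item[(A3)] \emph{Parametric effect.} $G=\exp(\beta^Tf)$, where $\beta\in\cB=[-b_0,b_0]^p$ and $f:\cZ^2\to\R^p$ is known, symmetric and continuous. The vector
\[
f(Z_1,Z_3)-f(Z_2,Z_3)-f(Z_1,Z_4)+f(Z_2,Z_4)
\]
has a nonsingular second moment matrix.
\end{itemize}
For a discrete covariate, $\omega(u,z)=\Prob(Z_1=z)/\Prob(Z_1=z\mid U_1=u)$, so (A2) bounds the mean of the inverse propensity scores. The rank condition in (A3) says that no combination of the regressors is additive in the two nodes.

We fix $f$, $F_Z$, $b_0>0$ and $M$, and write $\cM$ for the class of all models that satisfy (A1)--(A3). The lower bounds use one more condition.
\begin{itemize}
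\item[(R)] \emph{A regressor of finite rank.} There are a unit vector $\mathbf e\in\R^p$, signs $\epsilon_l\in\{-1,1\}$ and bounded measurable functions $s_l$ such that $\mathbf e^Tf(z,z')=\sum_{l=1}^L\epsilon_ls_l(z)s_l(z')$ on the support of $F_Z$.
\end{itemize}
Condition (R) always holds for discrete covariates, by which we mean those with finitely many values. It also holds for a continuous covariate when one regressor is $zz'$ or $(z-z')^2$.

\subsection{Snowball samples and the limiting tree}
A snowball sample with $r$ waves starts from a random node, follows the links for $r$ steps, and records the covariates of the nodes that it meets. As $n\to\infty$ it is described by a branching process \citep{BJR}. The root has type and covariate drawn from $F$. The children of a node $(u,z)$ form a Poisson process with intensity
\[
W(u,u')\,G(z,z')\,F(du',dz').
\]
We write $\mathbb T_r$ for the law of generations $0,\dots,r$ of this tree, with the covariates kept and the types erased. It is what unlimited $r$-wave samples from a very large network would reveal.

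\subsection{Overview of the method with one binary covariate}
Let the covariate be gender, with both values equally likely, and code it by $\phi(z)=\pm1$. Given a candidate $b$, divide each link between nodes of the same gender by $e^b$. Let $T$ be the population version of this adjusted adjacency matrix.

If $b=\beta$, the adjusted link rates depend on the types alone. Weighting the nodes by $\omega$ gives men and women the same distribution of types. Every node then has the same expected weighted number of links to men as to women, and its total is unchanged. In terms of the signed weight $g=\phi\omega$, these two facts are the \emph{balancing equations}
\begin{equation}\label{eq:balance}
Tg=0,\qquad T(\phi g)=T1 .
\end{equation}
If $b\ne\beta$, we show that \eqref{eq:balance} has no solution, and that weights of bounded norm leave a residual of order at least $|b-\beta|$.

We cannot estimate $T$. We can estimate inner products such as $\langle1,T^2\phi\,T^2\phi\,T^21\rangle$, since they count paths with a given pattern of genders. Paths of length $O(k)$ determine the norm of the first $k$ conjugate gradient iterates for \eqref{eq:balance}. The estimator picks the candidate for which this norm is smallest.

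The exponent $3/2$ has two sources. Since $W$ is square integrable, all but $k$ singular values of the system are $O(k^{-1/2})$. On the remaining ones, a polynomial of degree $k$ gains a further factor $1/k$. Finally, one network of size $n$ gives accurate enough counts for $k$ of order $\log n/\log\log n$.

\subsection{The estimator}
Call a measurable function $\phi:\cZ\to[-1,1]$ a \emph{contrast}. To a path with $2j+2$ edges and covariates $z_0,\dots,z_{2j+2}$, assign the weight
\[
\alpha_0^\phi=1,\qquad
\alpha_j^\phi=\phi(z_2)\,\phi(z_{2j})\prod_{a=1}^{j-1}\big(1+\phi(z_{2a})\phi(z_{2a+2})\big)\quad(j\ge1).
\]
Fix a sequence $\phi_1,\phi_2,\dots$ that is dense, in the supremum norm, among the continuous contrasts. Put $k=\lfloor\log n/(20\log\log n)\rfloor$.

\begin{enumerate}
\item For $0\le j<2k$, compute the adjusted path count
\[
\widehat m_j(b,\phi)=\frac1n\sum_{i_0,\dots,i_{2j+2}\text{ distinct}}\alpha_j^\phi(Z_{i_0},\dots,Z_{i_{2j+2}})\prod_{a=1}^{2j+2}A_{i_{a-1}i_a}\,e^{-b^Tf(Z_{i_{a-1}},Z_{i_a})}.
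\]
\item Solve the quadratic problem
\[
\widehat Q(b,\phi)=\sup_{q\in\R^k}\Big\{2\sum_{i=0}^{k-1}q_i\widehat m_i-\sum_{i,j=0}^{k-1}q_iq_j\widehat m_{i+j+1}-n^{-1/4}|q|^2\Big\}.
\]
\item Subtract $n^{-1/4}$ from the sample variance of $\phi_l(Z_1),\dots,\phi_l(Z_n)$, and let $\widehat V_l$ be the positive part of the result.
\item Let $\widehat\beta$ minimize $\widehat{\mathcal C}(b)=\max_{l\le k}\widehat V_l^{\,2}\,\widehat Q(b,\phi_l)$ over a grid of mesh $n^{-1/2}$ in $\cB$. Here $0\cdot\infty=0$.
\end{enumerate}
The estimator does not use $M$, $h$, $F_Z$ or a number of blocks. The expected number of paths involved is $n^{1+o(1)}$, so for fixed $p$ the expected number of operations is polynomial in $n$. The numerical constants were chosen for the proofs and are not tuned for practice.

\section{Asymptotic theory}

\subsection{Main theoretical result}
Constants in this section depend only on $f$, $F_Z$, $b_0$ and $M$, and on $d$ or $K$ where these appear.

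\begin{theorem}\label{thm:rate}\textbf{Minimax rate at bounded degree}
\begin{itemize}
\item[(a)] There is a constant $C$ such that $\sup_{\cM}\Prob\big(|\widehat\beta-\beta|>C\varepsilon_n\big)\to0$.
\item[(b)] Assume (R). There are $c>0$ and, for all large $n$, two SBMs in $\cM$, one with $\beta=0$ and one with $|\beta|\ge c\,\varepsilon_n$, such that the total variation distance between their laws of $(A,Z)$ tends to zero. Consequently
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\cM}\ \Prob\big(|\widetilde\beta-\beta|\ge c\,\varepsilon_n/2\big)\ge\frac12,
\]
where the infimum is over all estimators.
\item[(c)] Assume (R) and fix $d>0$. If $\cM$ is replaced by the class of SBMs that satisfy (A3), $d/2\le W\le2d$ and $1/2\le\omega\le2$, then (b) holds with $\log\log n/(\log n)^3$ in place of $\varepsilon_n$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

In (b) and (c) the number of blocks depends on $n$. Part (b) also shows that a test of no homophily, if valid throughout $\cM$, has no asymptotic power beyond its size against some effects of order $\varepsilon_n$.

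\subsection{Nonparametric identification}
Identification does not need a parametric form for $G$.

\begin{theorem}\label{thm:ident}\textbf{Identification from local neighborhoods}\\
Let two models $(F,W,G)$ and $(F',W',G')$ satisfy (A1) and (A2), possibly with different type spaces. If they have the same law $\mathbb T_r$ for every $r$, then there is a positive function $a$ such that
\[
G(z,z')=a(z)\,a(z')\,G'(z,z')\qquad\text{for $F_Z\otimes F_Z$-almost all }(z,z').
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Thus the cross-ratios $G(z_1,z_3)G(z_2,z_4)/\{G(z_1,z_4)G(z_2,z_3)\}$ are identified almost everywhere. The sociability factor $a$ cannot be removed in general. Take $W(u,u')=e^{u+u'}$. Then the model with $U_i\mid Z_i\sim N(\log a(Z_i),1)$ and $G=1$ generates the same data as the model with $U_i\mid Z_i\sim N(0,1)$ and $G(z,z')=a(z)a(z')$.

\subsection{The number of waves}
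Let $D_r$ be the supremum of $|\beta-\beta'|$ over pairs of models in $\cM$ with the same law $\mathbb T_r$. It is the worst-case diameter of the identified set for an $r$-wave survey.

\begin{theorem}\label{thm:waves}\textbf{Partial identification from $r$ waves}\\
There is a constant $C$ such that $D_r\le Cr^{-3/2}$ for all $r\ge1$. Under (R), there is also $c>0$ such that $D_r\ge c\,r^{-3/2}$ for all $r\ge1$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\subsection{A fixed number of blocks}
The slow rates are worst cases. For the blockmodels of \citet{MHCP}, the same estimator is faster. It needs neither knowledge of $K$ nor separation between the blocks.

\begin{theorem}\label{thm:finite}\textbf{Blockmodels with discrete covariates}\\
Let $\cZ$ be finite, fix $K$, and put $\widetilde K=K|\cZ|$. If a $K$-block SBM in $\cM$ has the same law $\mathbb T_{4\widetilde K+4}$ as another model in $\cM$, then both have the same $\beta$. Moreover, $|\widehat\beta-\beta|\le Cn^{-1/(20\widetilde K+20)}$ with probability tending to one, uniformly over the $K$-block SBMs in $\cM$.
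\end{theorem}
\begin{proof}See Appendix.\end{proof}

We do not claim that this exponent is optimal.

\subsection{The role of the assumptions}
Some overlap condition is necessary. If the covariate were allowed to be a function of the type, then $G$ could be absorbed in $W$.

The form of the link also matters. In their sparse asymptotics, \citet{MHCP} multiply the link function by a sparsity factor. For an exponential link this agrees with \eqref{eq:model}. For a logistic link it does not, and identification from the tree can fail. To see this, take two equally likely blocks that are independent of a binary covariate. Let $B_{11}=B_{22}=x=-B_{12}$ and $P_{ij}=n^{-1}\mathrm{logistic}(B_{U_iU_j}+\beta\mathbf 1_{\{Z_i=Z_j\}})$. The mean numbers of children with each covariate value are the same in both blocks. They depend on $(\beta,x)$ only through $\sinh\beta/(\cosh\beta+\cosh x)$, and hence so does $\mathbb T_r$. This is the attenuation of logit coefficients by omitted variables studied by \citet{GWP}.

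\section{Conclusion}
In the sparse logit model, overlap and a moment bound are enough to separate observed from unobserved homophily at bounded degree. The unobserved types need not be recovered. Without further structure the accuracy is only logarithmic in the size of the network, and we have found its exact order for discrete covariates and for regressors of finite rank.

Two questions remain open. For bounded graphons with strict overlap, the rate lies between the bounds in Theorem~\ref{thm:rate}(a) and (c). When (R) fails, we have upper bounds only.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Proofs}
We first study the population problem and prove the upper bounds. We then construct the models for the lower bounds. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, $k$ or $r$, and under (A3) they are uniform over $\cM$ and over $b\in\cB$.

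\subsection{The balancing equations}
Fix a model that satisfies (A1) and (A2), a contrast $\phi$, and a symmetric candidate effect $G^\circ$ that lies between two positive constants. In the parametric case, $G^\circ=\exp(b^Tf)$. Let $V(\phi)$ be the variance of $\phi(Z_1)$, and define
\[
\Gamma=\frac G{G^\circ},\qquad \bar\Gamma(z)=\int\Gamma(z,z')F_Z(dz'),\qquad N(z,z')=\frac{\Gamma(z,z')}{\bar\Gamma(z)},\qquad w(u)=\int W(u,u')F_U(du').
\]
We write $N\psi(z)=\int N(z,z')\psi(z')F_Z(dz')$.

Let $T$ be the integral operator on $L^2(F)$ with kernel $W(u,u')\Gamma(z,z')$. It is self-adjoint and Hilbert--Schmidt. Since $\omega\,dF=dF_U\,dF_Z$, every bounded function $\psi$ of the covariate satisfies
\begin{equation}\label{eq:key}
T(\omega\psi)=w\,\bar\Gamma\,N\psi .
\end{equation}
Let $\Phi$ denote multiplication by $\phi$. Define $\cT:L^2(F)\to L^2(F)^2$ and related objects by
\[
\cT g=(Tg,\,T\Phi g),\qquad y=(0,\,T1),\qquad S=\cT\cT^*,\qquad m_j=\langle y,S^jy\rangle .
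\]
The balancing equations are $\cT g=y$. The adjoint is $\cT^*(v_1,v_2)=Tv_1+\Phi Tv_2$. The operator $S$ is positive semidefinite, and its trace is at most $C_0=1+2M^2\sup\Gamma^2$.

We have $m_0=\langle1,T^21\rangle$ and, for $j\ge1$, $m_j=\langle\Phi T^21,(T^2+\Phi T^2\Phi)^{j-1}\Phi T^21\rangle$. Writing out the integrals, with $(U_a,Z_a)$ i.i.d.\ from $F$, gives
\begin{equation}\label{eq:moments}
m_j=\E\Big[\alpha_j^\phi(Z_0,\dots,Z_{2j+2})\prod_{a=1}^{2j+2}W(U_{a-1},U_a)\,\Gamma(Z_{a-1},Z_a)\Big].
\end{equation}
By the formula for the mean of a sum over a Poisson process, this is the expected sum of $\alpha_j^\phi/\prod_aG^\circ(z_{a-1},z_a)$ over the lines of descent from the root to generation $2j+2$. So, for given $\phi$ and $G^\circ$, the number $m_j$ is determined by $\mathbb T_{2j+2}$.

Identify a vector $q\in\R^k$ with the polynomial $q(x)=\sum_{i<k}q_ix^i$, and set
\[
J(q)=2\sum_iq_im_i-\sum_{i,j}q_iq_jm_{i+j+1}=2\langle y,q(S)y\rangle-\|\cT^*q(S)y\|^2 .
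\]
Then $Q_k=\sup_{q\in\R^k}J(q)$ is determined by $\mathbb T_{4k}$.

\begin{lemma}\label{lem:true} (Correct candidate) If $G^\circ=G$ and $V(\phi)>0$, then $Q_k\le4M^2/V(\phi)^2$ for every $k$.
\end{lemma}
\begin{proof}
Here $\Gamma=1$ and $T1=w$. Put $g=\omega\,(\phi-\E\phi(Z_1))/V(\phi)$. By \eqref{eq:key}, $Tg=0$ and $T\Phi g=w$, so $\cT g=y$. Hence
\[
J(q)=2\langle g,\cT^*q(S)y\rangle-\|\cT^*q(S)y\|^2\le\|g\|^2\le4M^2/V(\phi)^2.\qedhere
\]
\end{proof}

For $\eta>0$, call a polynomial $q$ an \emph{$\eta$-inverse} if $q(x)\ge1/(x+\eta^2)$ and $xq(x)\le1$ at every point $x$ of the spectrum of $S$.

\begin{lemma}\label{lem:false} (Any candidate) If $q$ is an $\eta$-inverse, then for every bounded $\psi$,
\[
J(q)\ge c\,\big\{\eta\,(1+\|\psi\|_\infty)+\|\phi-N\psi\|_\infty\big\}^{-2},
\]
where $c$ depends only on $M$ and on the bounds for $\Gamma$.
\end{lemma}
\begin{proof}
Put $I=\langle y,q(S)y\rangle$ and $\pi(x)=1-xq(x)$. On the spectrum, $xq^2\le q$. Also $0\le\pi\le\eta^2/(x+\eta^2)\le1$, so $\pi^2\le\pi\le\eta^2q$. Therefore
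\[
\|\cT^*q(S)y\|^2\le I,\qquad J(q)\ge I,\qquad\|\pi(S)y\|^2\le\eta^2I .
\]
Since $y=\pi(S)y+\cT\cT^*q(S)y$, every $v\in L^2(F)^2$ satisfies
\[
\langle v,y\rangle\le\big(\eta\|v\|+\|\cT^*v\|\big)\sqrt I .
\]
Take $v=(-\omega\psi,\omega)$, so that $\|v\|\le M(1+\|\psi\|_\infty)$. By \eqref{eq:key}, $\cT^*v=w\bar\Gamma(\phi-N\psi)$, whose norm is at most $M\sup\Gamma\,\|\phi-N\psi\|_\infty$. Finally,
$\langle v,y\rangle=\langle T\omega,1\rangle=\E[w(U_1)\bar\Gamma(Z_1)]\ge\inf\Gamma/M$.
\end{proof}

Write $|q|_1$ for the sum of the absolute values of the coefficients of $q$.

\begin{lemma}\label{lem:poly} (Polynomials)
\begin{itemize}
\item[(i)] For $k\ge3$ there is an $\eta$-inverse of degree less than $k$ with $\eta\le Ck^{-3/2}$ and $|q|_1\le(2k)^k$.
\item[(ii)] If $S$ has rank at most $\widetilde K$, then for every $\eta\in(0,1]$ there is an $\eta$-inverse of degree at most $\widetilde K$ with $|q|_1\le(2/\eta^2)^{\widetilde K+1}$.
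\end{itemize}
\end{lemma}
\begin{proof}
Suppose that a polynomial $\pi$ has $\pi(0)=1$, satisfies $0\le\pi(x)\le\eta^2/(x+\eta^2)$ on an interval $[0,\tau]$, and vanishes at the eigenvalues $x_a$ of $S$ that exceed $\tau$. Then $q=(1-\pi)/x$ is an $\eta$-inverse, where the condition at $x=0$ follows by continuity. Also $|q|_1\le|\pi|_1$.

For (ii), take $\tau=\eta^2$ and $\pi(x)=(1-x/\tau)\prod_{x_a>\tau}(1-x/x_a)$.

For (i), put $l=\lfloor k/3\rfloor$ and $\tau=C_0/l$. At most $l$ eigenvalues exceed $\tau$. With $x=\sin^2\theta$, define
\[
P(x)=\Big(\frac{\sin2l\theta}{2l\sin\theta}\Big)^2=\frac{1-\mathsf T_{2l}(1-2x)}{8l^2x},
\]
where $\mathsf T_{2l}$ is the Chebyshev polynomial. This is a polynomial of degree $2l-1$ with $P(0)=1$. Since $\sin2l\theta=2\sin l\theta\cos l\theta$ and $|\sin l\theta|\le l|\sin\theta|$, we have $P\le\cos^2l\theta$ and $l^2xP\le\sin^2l\theta$. So $0\le P(x)\le1/(1+l^2x)$ on $[0,1]$. Take
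\[
\pi(x)=P(x/\tau)\prod_{x_a>\tau}(1-x/x_a),\qquad\eta^2=\tau/l^2=C_0/l^3 .
\]
The degree of $\pi$ is less than $3l\le k$. The coefficients of $\mathsf T_{2l}(1-2x)$ alternate in sign, so $|P|_1\le\mathsf T_{2l}(3)\le36^l$. As $1/\tau\le l$, we obtain $|\pi|_1\le36^l\,l^{2l}(1+l)^l\le(2k)^k$.
\end{proof}

The last lemma finds a contrast that exposes a wrong value of the coefficient.

\begin{lemma}\label{lem:contrast} (Choice of contrast) Assume (A3). There is a compact set $\mathcal F$ of continuous contrasts with the following property. Whenever $\delta=\beta-b\ne0$, some function $\psi$ satisfies
\[
1+\|\psi\|_\infty\le C/|\delta|,\qquad N\psi\in\mathcal F,\qquad V(N\psi)\ge c .
\]
\end{lemma}
\begin{proof}
Let $\varrho(z_1,z_2)=\sup_{z'}|f(z_1,z')-f(z_2,z')|$, a continuous pseudometric on $\cZ$. Since $\Gamma=\exp(\delta^Tf)$ and $\delta$ is bounded, we have $N\ge c$ and $|N-1|\le C|\delta|$. Also $N$ is $C|\delta|$-Lipschitz for $\varrho$ in its first argument. Put
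\[
\widetilde N(z,z')=\frac{N(z,z')-\E N(Z_1,z')}{|\delta|},\qquad\Sigma(z_1,z_2)=\int\widetilde N(z_1,z')\widetilde N(z_2,z')F_Z(dz').
\]
Both functions are bounded by $C$ and are $C$-Lipschitz in the first argument. Moreover $\int\widetilde N(z,z')F_Z(dz')=0$ for every $z$.

The double difference of $\delta^Tf$ in (A3) equals the same double difference of $\log N$. Hence
\[
c|\delta|^2\le\E\big(\log N(Z_1,Z_3)-\log N(Z_2,Z_3)\big)^2\le C|\delta|^2\,\E\Sigma(Z_1,Z_1).
\]
So, for some constant $c_1>0$, the set $\{z:\Sigma(z,z)\ge2c_1\}$ has probability at least $c$. Cover $\cZ$ by a bounded number of Borel sets, so small that every function $\Sigma(\cdot,z_0)$ varies by at most $c_1$ on each of them. One of them meets $\{z:\Sigma(z,z)\ge2c_1\}$ in a set of probability at least $c$. Choose $z_0$ in this intersection. Then $\E\Sigma(Z_1,z_0)^2\ge c$.

Take $\psi=\widetilde N(z_0,\cdot)/(C_1|\delta|)$. It has mean zero, so $N\psi(z)=\int(N(z,z')-1)\psi(z')F_Z(dz')$. For a large constant $C_1$, the function $N\psi$ is therefore bounded by one and $1$-Lipschitz for $\varrho$. The set $\mathcal F$ of all such functions is compact by the Arzel\`a--Ascoli theorem. Finally, $N\psi$ minus its mean equals $\Sigma(\cdot,z_0)/C_1$, so $V(N\psi)\ge c$.
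\end{proof}

\subsection{Proof of THEOREM \ref{thm:ident} and of the upper bound in THEOREM \ref{thm:waves}}\label{sec:upper}
In Theorem~\ref{thm:ident}, both models have the same $F_Z$, which is the law of the covariate of the root. Use the candidate $G^\circ=G'$ in both. They then have the same $Q_k$ for every contrast and every $k$.

Let $\Gamma=G/G'$ and $N$ refer to the first model. Suppose that $\phi=N\psi$ has positive variance for some $\psi$ with $|\psi|\le1$. In the first model, Lemmas~\ref{lem:false} and \ref{lem:poly}(i) give $Q_k\ge ck^3$. In the second, Lemma~\ref{lem:true} shows that $Q_k$ is bounded. This is a contradiction.

So $N\psi$ is almost surely constant for every bounded $\psi$. The kernel $N(z,z')-\E N(Z_1,z')$ then annihilates all bounded functions, and vanishes almost everywhere. Thus $\Gamma(z,z')$ is $\bar\Gamma(z)$ times a function of $z'$. By symmetry it has the form $a(z)a(z')$.

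For Theorem~\ref{thm:waves}, take two models in $\cM$ with the same $\mathbb T_r$ and with $\delta=\beta-\beta'\ne0$. Since $\cB$ is bounded, we may assume $r\ge12$. Put $k=\lfloor r/4\rfloor$ and $b=\beta'$. Take $\psi$ from Lemma~\ref{lem:contrast} for the first model, and $\phi=N\psi$. The same comparison gives $ck^3|\delta|^2\le Q_k\le C$. Hence $|\delta|\le Cr^{-3/2}$.\qed

\subsection{Proof of THEOREM \ref{thm:rate}(a) and THEOREM \ref{thm:finite}}
Here $k=\lfloor\log n/(20\log\log n)\rfloor$, so $k^k\le n^{1/20}$ and $C^k=n^{o(1)}$. We use the following case of the inequality of \citet{Finner}. If $X_1,X_2,\dots$ are independent and $H$ is a graph with all degrees at most $\nu$, then
\[
\E\prod_{ij\in H}|\kappa_{ij}(X_i,X_j)|\le\prod_{ij\in H}\big(\E|\kappa_{ij}(X_i,X_j)|^\nu\big)^{1/\nu}.
\]

\noindent\textbf{STEP 1: path counts}\\
Write $\kappa_{ij}=W(U_i,U_j)G(Z_i,Z_j)$, so that $\E\kappa_{12}^4\le C$. For $1\le\ell\le4k$ and a function $\alpha$ of $\ell+1$ covariates with $|\alpha|\le1$, let
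\[
\widehat X=\frac1n\sum_{i_0,\dots,i_\ell\text{ distinct}}\alpha(Z_{i_0},\dots,Z_{i_\ell})\prod_{a=1}^\ell A_{i_{a-1}i_a},\qquad
X=\E\Big[\alpha(Z_0,\dots,Z_\ell)\prod_{a=1}^\ell\kappa_{a-1,a}\Big].
\]
By \eqref{eq:link}, $0\le\kappa_{ij}-nP_{ij}\le\kappa_{ij}^2/n$. Replace the factors one at a time and apply Finner's inequality with $\nu=2$. The number of index tuples is $n^{\ell+1}(1+O(\ell^2/n))$, so $|\E\widehat X-X|\le C^\ell/n$.

Two terms of $\widehat X$ with no common node are independent. Two paths can intersect in at most $(\ell+2)^{\ell+1}$ patterns. In each pattern, the union is a connected graph with degrees at most four. If it has $v$ nodes and $e$ edges, then $v\le e+1\le2\ell+1$. By Finner's inequality, the covariances in this pattern sum to at most $n^vC^\ell(n^{-e}+n^{-2\ell})\le2nC^\ell$. Therefore
\begin{equation}\label{eq:count}
\E|\widehat X-X|\le C^\ell(\ell+2)^{(\ell+1)/2}n^{-1/2}\le n^{-2/5+o(1)} .
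\end{equation}

\noindent\textbf{STEP 2: uniformity in the candidate}\\
The factor $\exp(-b^T\sum_af(z_{a-1},z_a))$ is a power series in $b$. The suprema of its terms over $b\in\cB$ and over the covariates sum to at most $C^k$. Also $|\alpha_j^\phi|\le4^k$. Applying \eqref{eq:count} to each term and using \eqref{eq:moments}, we get
\[
\E\sup_{b\in\cB}|\widehat m_j(b,\phi)-m_j(b,\phi)|\le n^{-2/5+o(1)} .
\]
By the inequalities of Markov and Hoeffding, the following event has probability tending to one, uniformly over $\cM$. For all $b\in\cB$, $j<2k$ and $l\le k$,
\begin{equation}\label{eq:good}
|\widehat m_j(b,\phi_l)-m_j(b,\phi_l)|\le n^{-1/3},\qquad V(\phi_l)-2n^{-1/4}\le\widehat V_l\le V(\phi_l).
\end{equation}
We work on this event and take $n$ large. Changing each moment by at most $2n^{-1/3}$ changes $J(q)$ by at most
\begin{equation}\label{eq:perturb}
2n^{-1/3}\big(2|q|_1+|q|_1^2\big)\le2n^{-1/3}\big(1+2k|q|^2\big)\le2n^{-1/3}+n^{-1/4}|q|^2 .
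\end{equation}

\noindent\textbf{STEP 3: the criterion is bounded near the truth}\\
Let $b^*$ be a grid point nearest to $\beta$. By \eqref{eq:moments}, $|m_j(b^*,\phi)-m_j(\beta,\phi)|\le C^kn^{-1/2}\le n^{-1/3}$. By \eqref{eq:good} and \eqref{eq:perturb}, $\widehat Q(b^*,\phi_l)\le Q_k(\beta,\phi_l)+2n^{-1/3}$. Lemma~\ref{lem:true} now gives
\[
\widehat{\mathcal C}(\widehat\beta)\le\widehat{\mathcal C}(b^*)\le4M^2+1 .
\]

\noindent\textbf{STEP 4: the criterion is large elsewhere}\\
Let $b\ne\beta$, and take $\psi$ from Lemma~\ref{lem:contrast}. Since $\mathcal F$ is compact,
\[
\iota_k=\sup_{\phi\in\mathcal F}\min_{l\le k}\|\phi-\phi_l\|_\infty\to0 .
\]
Choose $l\le k$ with $\|\phi_l-N\psi\|_\infty\le\iota_k$. Then $\widehat V_l\ge c$. For the pair $(b,\phi_l)$, take the $\eta$-inverse $q$ of Lemma~\ref{lem:poly}(i). It satisfies $|q|^2\le Cn^{1/5}$. By \eqref{eq:perturb}, $\widehat Q(b,\phi_l)\ge J(q)-1$. Lemma~\ref{lem:false} yields
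\[
\widehat{\mathcal C}(b)\ge c\,\big(\eta/|b-\beta|+\iota_k\big)^{-2}-1 .
\]
Together with Step 3 and $\iota_k\to0$, this gives $|\widehat\beta-\beta|\le C\eta\le C\varepsilon_n$. Theorem~\ref{thm:rate}(a) follows.

\smallskip
\noindent\textbf{STEP 5: a fixed number of blocks}\\
In a $K$-block SBM, $L^2(F)$ has dimension at most $\widetilde K$, so Lemma~\ref{lem:poly}(ii) applies. With $\eta=n^{-1/(20\widetilde K+20)}$ it gives $|q|^2\le Cn^{1/5}$, and Step 4 shows that $|\widehat\beta-\beta|\le C\eta$.

For the first claim of Theorem~\ref{thm:finite}, repeat the last paragraph of Section~\ref{sec:upper} with the SBM as the first model and with $k=\widetilde K+1$. Using Lemma~\ref{lem:poly}(ii), we get $|\beta-\beta'|\le C\eta$ for every $\eta\in(0,1]$.\qed

\subsection{A family of Gaussian models}
Assume (R), and restrict the covariate to the support of $F_Z$. The construction has an integer parameter $k\ge2$, a degree level $d>0$, and scales $0<\gamma\le1$ and $0<\sigma\le1/(8\sqrt k)$.

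Put $\theta_j=(2j-1)\pi/(2k)$ and $a_j=(-1)^{j+1}/\{4k^2\sin^2(\theta_j/2)\}$ for $1\le j\le2k$. The interpolation formula of \citet{Riesz} states that $\sum_j|a_j|=1$, and that $\sum_ja_jP(\theta_j)=P'(0)/k$ for every trigonometric polynomial $P$ of degree at most $k$. Taking $P=\sin^m$ gives
\begin{equation}\label{eq:riesz}
\sum_ja_j\sin\theta_j=\frac1k,\qquad\sum_ja_j\sin^m\theta_j=0\quad(2\le m\le k).
\end{equation}

The type space is $\R^{2kL}$, with coordinates indexed by $(l,j)$. Let $\gauss$ be its standard Gaussian density. Let $\Lambda$ be the diagonal matrix with entry $\sigma\sin\theta_j$ at $(l,j)$. Writing $\lambda_a$ for its entries, define the Mehler kernel
\[
W_\Lambda(u,u')=\prod_a(1-\lambda_a^2)^{-1/2}\exp\Big(\frac{2\lambda_au_au_a'-\lambda_a^2(u_a^2+u_a'^2)}{2(1-\lambda_a^2)}\Big).
\]
As a function of $u'$, the product $W_\Lambda(u,u')\gauss(u')$ is the density of $N(\Lambda u,I-\Lambda^2)$.

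Let $\bar s^2=\sup_z\sum_ls_l(z)^2$. For $t\in[0,1]$, \emph{model $t$} has graphon $W=d\,W_\Lambda$, types $U_i\mid Z_i\sim N(\mu_t(Z_i),I)$ and coefficient $\beta_t=t\Delta\,\mathbf e$, where
\[
\mu_t(z)_{l,j}=\frac{\gamma\,s_l(z)}{\sqrt3\,\bar s}\sqrt{2|a_j|-t\epsilon_la_j},\qquad\Delta=\frac{\gamma^2\sigma}{3\bar s^2k}.
\]
A dot denotes the derivative in $t$. We have $|\mu_t|\le\gamma$ and $|\dot\mu_t|\le\gamma$. Define
\[
c_m(z,z')=\mu_t(z)^T\Lambda^m\mu_t(z').
\]
By (R) and \eqref{eq:riesz}, $\dot c_1=-\Delta\,\mathbf e^Tf$ and $\dot c_m=0$ for $2\le m\le k$. That is,
\begin{equation}\label{eq:match}
\beta_t^Tf+c_1\quad\text{and}\quad c_2,\dots,c_k\quad\text{do not depend on }t .
\end{equation}

\begin{lemma}\label{lem:class} Fix $d$ and $M'>1$ with $1/M'<d<M'$. There is $\epsilon_0>0$, independent of $k$, with the following property. If $\gamma=\epsilon_0$ and $\sigma=\epsilon_0/\sqrt k$, then every model $t$ satisfies (A1) and (A2) with constant $M'$, and $\beta_t\in\cB$.
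\end{lemma}
\begin{proof}
A Gaussian integral gives
\[
\iint W_\Lambda(u,u')^8\,\gauss(u)\gauss(u')\,du\,du'=\prod_a(1-\lambda_a^2)^{-7/2}(1-49\lambda_a^2)^{-1/2}\le e^{Ck\sigma^2}.
\]
The likelihood ratio of $N(\mu,I)$ to $N(\mu',I)$ has second moment $e^{|\mu-\mu'|^2}$. So $\E W_\Lambda(U_1,U_2)^4\le e^{Ck\sigma^2+\gamma^2}$ by the Cauchy--Schwarz inequality. Next, $\E W_\Lambda(U_1,U_2)=\E e^{c_1(Z_1,Z_2)}\ge e^{-\gamma^2}$. Finally, $\omega(u,z)=\E\,\gauss(u-\mu_t(Z_1))/\gauss(u-\mu_t(z))$, so $\E\omega^2\le e^{4\gamma^2}$ by Jensen's inequality. As $\epsilon_0\to0$, the three bounds tend to one and $\Delta$ tends to zero, uniformly in $k$.
\end{proof}

With these choices, $\Delta=ck^{-3/2}$.

\subsection{Proof of the lower bound in THEOREM \ref{thm:waves}}
Take $k=2r$, and use Lemma~\ref{lem:class} with $d=1$ and $M'=M$. It suffices to show that $\mathbb T_r$ does not depend on $t$.

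To a node $(u,z)$ attach the functions
\[
X_m(x)=\mu_t(x)^T\Lambda^m(u-\mu_t(z)),\qquad m\ge1,
\]
of a covariate value $x$. They lie in the span of $s_1,\dots,s_L$. The \emph{state} of a node in generation $a\le r$ is $(z,X_1,\dots,X_{r-a})$. At the root, $z$ has law $F_Z$. Independently of it, the $X_m(x)$ are centered and jointly Gaussian, and $X_m(x)$ and $X_{m'}(x')$ have covariance $c_{m+m'}(x,x')$.

Complete the square in the offspring intensity. The covariates $z'$ of the children of $(u,z)$ form a Poisson process with intensity
\[
d\,\exp\big\{\beta_t^Tf(z,z')+c_1(z,z')+X_1(z')-\tfrac12c_2(z',z')\big\}F_Z(dz').
\]
Given their covariates, the children have independent types with laws $N(\Lambda u+(I-\Lambda^2)\mu_t(z'),\,I-\Lambda^2)$. So the functions attached to a child are
\[
X_m'(x)=X_{m+1}(x)+c_{m+1}(x,z)-c_{m+2}(x,z')+Y_m(x),
\]
where $Y$ is independent centered Gaussian noise with covariances $c_{m+m'}-c_{m+m'+2}$. For a child, only $m,m'\le r-1$ are needed.

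The states therefore form a branching process of their own. Its law involves only $\beta_t^Tf+c_1$ and $c_2,\dots,c_{2r}$. By \eqref{eq:match}, it does not depend on $t$. Hence $D_r\ge\Delta\ge cr^{-3/2}$.\qed

\subsection{Proof of THEOREM \ref{thm:rate}(b) and (c)}
Equal neighborhood laws do not by themselves make two networks indistinguishable. We now compare the full networks.

\begin{lemma}\label{lem:tv} Fix $d>0$ and let $k=\lceil3\log n/\log\log n\rceil$. For any sequences $\gamma\le1$ and $\sigma\le1/(8\sqrt k)$, the total variation distance between the laws of $(A,Z)$ in models $0$ and $1$ tends to zero.
\end{lemma}
\begin{proof}
The covariates have the same law in both models. We condition on their values $z_1,\dots,z_n$ and write $\mu_i=\mu_t(z_i)$. All bounds are uniform in these values. Note that $C^k=n^{o(1)}$ and $\sigma^k\le k^{-k/2}=n^{-3/2+o(1)}$.

\smallskip
\noindent\textbf{STEP 1: truncation and choice of link}\\
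Put $R=4\sqrt{\log n}$. Let $\chi_0$ be a smooth function with values in $[0,1]$ that equals one on $\{|u|\le R\}$, vanishes on $\{|u|\ge R+1\}$, and has $|\nabla\chi_0|\le2$. Set $\chi=\prod_i\chi_0(u_i)$. The dimension $2kL$ is $o(\log n)$. So by Gaussian concentration, for large $n$,
\begin{equation}\label{eq:tail}
\Prob\big(|N(\mu,I)|\ge R\big)\le n^{-4}\qquad\text{whenever }|\mu|\le2\sqrt k .
\end{equation}
Let $x_{ij}=(d/n)W_\Lambda(u_i,u_j)\exp(\beta_t^Tf(z_i,z_j))$. On the support of $\chi$,
\begin{equation}\label{eq:sup}
|\log W_\Lambda(u_i,u_j)|\le C(k\sigma^2+\sigma R^2)=o(\log n),
\end{equation}
so $x_{ij}\le n^{-3/4}$. The Kullback--Leibler divergence of Bernoulli$(h(x))$ from Bernoulli$(x)$ is at most $(x-h(x))^2/\{x(1-x)\}\le2x^3$ for $x\le1/2$. Summed over all pairs, this is at most $n^{-1/4}$. So we may replace $h(x_{ij})$ by $x_{ij}$.

Fix a set $\mathcal E$ of graphs. Let $\Psi(x)$ be its probability when the links are independent with probabilities $x_{ij}$, and let $\Theta(t)=\E_t[\chi\Psi(x)]$, where $\E_t$ integrates over the types. We have shown that $\Theta(t)$ is within $o(1)$ of the probability of $\mathcal E$ in model $t$. It remains to prove that $\dot\Theta(t)\to0$, uniformly in $t$ and $\mathcal E$.

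\smallskip
\noindent\textbf{STEP 2: an identity for each set of edges}\\
The function $\Psi$ is multilinear. Write $\Psi(x)=\sum_H\Psi_Hx^H$, where $H$ runs over sets of edges and $x^H=\prod_{ij\in H}x_{ij}$. Then
\[
\Theta(t)=\sum_H\Psi_H\int\chi\,p_H\,du,\qquad p_H=x^H\prod_i\gauss(u_i-\mu_i).
\]
Fix $H$. Define $\xi_i=-\nabla_{u_i}\log p_H$ and $\zeta_{ij}=(I-\Lambda^2)^{-1}(u_j-\Lambda u_i)$. Direct calculation gives $\nabla_{u_i}\log W_\Lambda(u_i,u_j)=\Lambda\zeta_{ij}$ and $\zeta_{ij}=u_j-\Lambda\zeta_{ji}$. It follows that
\[
u_i=\mu_i+\xi_i+\Lambda\sum_{j:\,ij\in H}\zeta_{ij},\qquad
\zeta_{ij}=\mu_j+\xi_j+\Lambda\sum_{j'\ne i:\,jj'\in H}\zeta_{jj'}\quad(ij\in H).
\]
Let $\mathcal N_m(H)$ be the set of walks $(i_0,\dots,i_m)$ in $H$ with $i_{a+1}\ne i_{a-1}$ for all $a$. These are the non-backtracking walks. The set $\mathcal N_0(H)$ consists of all $n$ nodes. Substituting the second equation $k$ times into the first gives
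\begin{equation}\label{eq:expand}
\sum_i\dot\mu_i^Tu_i=\sum_{m=0}^k\sum_{\mathcal N_m(H)}\dot\mu_{i_0}^T\Lambda^m(\mu_{i_m}+\xi_{i_m})+\sum_{\mathcal N_{k+1}(H)}\dot\mu_{i_0}^T\Lambda^{k+1}\zeta_{i_ki_{k+1}} .
\end{equation}
We insert this into
\[
\frac{\dot p_H}{p_H}=\sum_i\dot\mu_i^T(u_i-\mu_i)+\sum_{ij\in H}\dot\beta_t^Tf(z_i,z_j).
\]
Consider the terms $\dot\mu_{i_0}^T\Lambda^m\mu_{i_m}$ in \eqref{eq:expand}. Those with $m=0$ cancel $-\sum_i\dot\mu_i^T\mu_i$. Reversal is a bijection of $\mathcal N_m(H)$, so the terms with a given $m\ge1$ sum to $\frac12\sum_{\mathcal N_m(H)}\dot c_m(z_{i_0},z_{i_m})$. By \eqref{eq:match}, this vanishes for $2\le m\le k$, and for $m=1$ it cancels the sum that contains $\dot\beta_t$. Hence
\[
\frac{\dot p_H}{p_H}=\sum_{m=0}^k\sum_{\mathcal N_m(H)}\dot\mu_{i_0}^T\Lambda^m\xi_{i_m}+\sum_{\mathcal N_{k+1}(H)}\dot\mu_{i_0}^T\Lambda^{k+1}\zeta_{i_ki_{k+1}} .
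\]
Integration by parts gives $\int\chi\,\xi_i\,p_H\,du=\int(\nabla_{u_i}\chi)\,p_H\,du$.

\smallskip
\noindent\textbf{STEP 3: summing over the sets of edges}\\
Let $\mathcal N_m$ be the set of non-backtracking walks $\mathbf i$ of length $m$ in the complete graph, and let $E(\mathbf i)$ be the set of distinct edges of $\mathbf i$. For any edge set $E$, the sum $\sum_{H\supseteq E}\Psi_Hx^H$ equals $x^E$ times the mixed partial derivative of $\Psi$ in the variables of $E$. On the support of $\chi$, this derivative is a signed sum of $2^{|E|}$ probabilities. There we also have $|\zeta_{ij}|\le CR$. Exchanging the sums over $H$ and over walks, we obtain
\begin{equation}\label{eq:deriv}
|\dot\Theta(t)|\le2^{k}\sum_{m=0}^k\sum_{\mathbf i\in\mathcal N_m}\E_t\big[|\nabla_{u_{i_m}}\chi|\,x^{E(\mathbf i)}\big]+CR\,(2\sigma)^{k+1}\sum_{\mathbf i\in\mathcal N_{k+1}}\E_t\big[\chi\,x^{E(\mathbf i)}\big].
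\end{equation}

\noindent\textbf{STEP 4: the contribution of one walk}\\
Suppose that $\mathbf i$ visits $v\le k+2$ nodes and uses $v-1+g$ distinct edges. Choose a spanning tree of its graph, and bound $x_{ij}$ by $n^{-3/4}$ on each of the other $g$ edges.

The product of $\gauss(u_i)$ over the nodes of the tree and of $W_\Lambda(u_i,u_j)$ over its edges is a centered Gaussian density. Under it, $u_i$ and $u_j$ have covariance $\Lambda^{\mathrm{dist}(i,j)}$, with distance measured in the tree. Now replace each $\gauss(u_i)$ by $\gauss(u_i-\mu_i)$. The total mass becomes
\[
\exp\Big(\sum_{i<j}\mu_i^T\Lambda^{\mathrm{dist}(i,j)}\mu_j\Big)\le\exp(v\sigma+v^2\sigma^2)\le C^k .
\]
After normalization, $u_i$ is Gaussian with covariance $I$ and mean $\sum_j\Lambda^{\mathrm{dist}(i,j)}\mu_j$. The norm of this mean is at most $1+v\sigma\le2\sqrt k$. Since $\nabla_{u_i}\chi=0$ when $|u_i|<R$, the bound \eqref{eq:tail} applies, and
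\begin{equation}\label{eq:onewalk}
\E_t\big[\chi\,x^{E(\mathbf i)}\big]\le C^kn^{1-v-3g/4},\qquad
\E_t\big[|\nabla_{u_{i_m}}\chi|\,x^{E(\mathbf i)}\big]\le C^kn^{-4}\,n^{1-v-3g/4}.
\end{equation}

\noindent\textbf{STEP 5: counting the walks}\\
In the graph of a non-backtracking walk of positive length, only the two endpoints can have degree one. The numbers $\deg(i)-2$ sum to $2g-2$, so all degrees are at most $2g+2$.

Each step of the walk does one of three things. It goes to a new node, or repeats one of at most $2g+2$ edges, or takes a new edge to one of at most $k+2$ nodes already visited. The last case occurs exactly $g$ times. So, up to relabeling of the nodes, there are at most $(2g+4)^{k+1}(k+2)^g$ walks of a given length $m\le k+1$. Each has at most $n^v$ labelings. Since $2g+4\le4e^{g/2}$ and $k=o(\log n)$,
\[
\sum_{\mathbf i\in\mathcal N_m}n^{1-v-3g/4}\le n\,4^{k+1}\sum_{g\ge0}\big((k+2)\,e^{(k+1)/2}\,n^{-3/4}\big)^g\le nC^k .
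\]
Combining this with \eqref{eq:deriv} and \eqref{eq:onewalk}, we conclude that
\[
|\dot\Theta(t)|\le nC^k\big(n^{-4}+R\sigma^{k+1}\big)\le n^{-1/2+o(1)} .\qedhere
\]
\end{proof}

It remains to turn models $0$ and $1$ into SBMs. For each $z$, condition the law of the type on the ball $\{|u|\le R\}$. By \eqref{eq:tail}, this changes the law of the data by at most $n^{-3}$ in total variation. On the ball, it multiplies the conditional densities and $\omega$ by $1+O(n^{-4})$. By the Cauchy--Schwarz inequality, it changes $\E W$ by $o(1)$.

Next, partition the ball into finitely many cells of positive volume, so small that $W$ varies by at most $n^{-2}$ on each product of two cells. Let the block of a node be its cell, and evaluate $W$ at one fixed point of each cell. Each $x_{ij}$ changes by $O(n^{-3})$. With the comparison of links in Step 1, this changes the law of the data by $o(1)$. The new $\omega$ is the conditional expectation of the old one given the block and the covariate. It therefore keeps the same pointwise bounds, and its second moment does not increase.

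For (b), fix $1<M'<M$ and $d\in(1/M',M')$, and take $\gamma$ and $\sigma$ from Lemma~\ref{lem:class}. For large $n$, the two SBMs belong to $\cM$. Their coefficients are $0$ and $\Delta\mathbf e$, with $\Delta\ge c\,\varepsilon_n$. By Lemma~\ref{lem:tv}, their total variation distance tends to zero. An estimate cannot be at distance less than $\Delta/2$ from both coefficients, so the two error probabilities sum to at least $1-o(1)$.

For (c), take $\gamma=\epsilon_0/\sqrt{\log n}$ and $\sigma=\epsilon_0/\log n$. On the ball, \eqref{eq:sup} gives $|\log W_\Lambda|\le C\epsilon_0$, and $|\log\omega|\le2\gamma R+\gamma^2\le C\epsilon_0$. For small $\epsilon_0$, the two SBMs satisfy $d/2\le W\le2d$ and $1/2\le\omega\le2$. Their coefficients differ by $\Delta\ge c\log\log n/(\log n)^3$, and Lemma~\ref{lem:tv} applies as before.\qed

\end{document}
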